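# Cumulated goodness-of-fit tests for spike trains without subsampling or rates of convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A model for repeated spike trains can be checked by rescaling each trial with an estimated intensity, placing the trials end to end, and applying the Kolmogorov–Smirnov test of uniformity. Reynaud-Bouret, Rivoirard, Grammont and Tuleau-Malot obtained the Kolmogorov limit for $p$ trials when the average estimation error is $o_{\mathbb P}(p^{-1/2})$, which leads to testing on a subsample. We prove the same limit as soon as the mean squared error of the estimated compensators tends to zero, at any rate. The trials must be i.i.d. with square-integrable spike counts, and must be treated symmetrically or shuffled. All of them can then be used both to estimate and to test.

Under a negligibility condition, we also give a necessary and sufficient condition for this limit. It shows that the test asymptotically measures only a dispersion index. We therefore build a second cumulated test, for intensities that depend on a Hilbert-space parameter through a linear operator with square-integrable norm. It uses no estimate and has the Kolmogorov limit. It is consistent against every alternative that is at positive $\mathbb L_1$ distance from the model and has finite mean count. It applies to linear Hawkes processes with time-varying spontaneous rate, with no smoothness assumption.

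## 1 Introduction

Spike trains are commonly described as point processes, through their conditional intensity. Once a model has been fitted, the usual check relies on the time-rescaling theorem: the true compensator turns the spikes into a Poisson process of rate one [1, 2]. The compensator has to be estimated, however, and this plug-in step may change the law of the test statistic.

Reynaud-Bouret, Rivoirard, Grammont and Tuleau-Malot [3] treated this difficulty for $n$ independent trials and nonparametric models. Their Theorem 1 concerns the Kolmogorov–Smirnov (K.S.) statistic of $p$ rescaled and cumulated trials, and requires the average error to be negligible with respect to $p^{-1/2}$. An estimate with error $n^{-r/(2r+1)}$ thus allows only $p=o(n^{2r/(2r+1)})$ trials in the test, where the regularity $r$ is unknown. This subsampling has remained in use [4, 5].

Later corrections of the plug-in effect mostly concern parametric models. Kling and Vetter [6] use a bootstrap. Can, Khmaladze and Laeven [7] use a unitary transformation, for large populations and the maximum likelihood estimate. The closest work is that of Baars, Can and Laeven [8]. For one long stationary record and an estimate converging at the parametric rate, they show that the plug-in error is a linear drift, which they remove by a martingale transformation. That tying down a partial sum process removes such a drift is classical in regression [9]. For a different hypothesis, local independence, Christgau, Petersen and Hansen [10] allow nonparametric estimates under rate conditions.

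The first goal of this article is to show that the statistic of [3], left unchanged, needs neither a rate nor a subsample. Mean-square consistency suffices if the trials play symmetric roles and their counts have a finite variance. The model is arbitrary, and the estimate may be computed from the tested data. We know of no earlier result of this kind for time-rescaling tests.

The second goal concerns power. We show that the limiting power of this test is below one whenever the estimates stabilize in mean square. For linear models satisfying a second moment condition, we construct a test that detects every alternative with finite mean count outside the closure of the model. It also detects suitably regular local alternatives of size much larger than $n^{-1/2}$.

Section 2 studies the plug-in test, and Section 3 the test without plug-in. The proofs are in the two Additional Files.

We now fix the notation. The trials are i.i.d. Each has its own history, which may include other neurons, and a simple point process $N_i$ on $(0,T]$ with predictable intensity $\lambda_i$. We write
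$$\Lambda_i(t)=\int_0^t\lambda_i(u)du,\qquad L_i=\Lambda_i(T),\qquad Y_i=N_i((0,T]),\qquad m=\mathbb EL_1=\mathbb EY_1,$$
and we assume $m>0$. If $m<\infty$ and $w$ is predictable with values $\pm1$, then [11]
$$\int_0^Tw\,(dN_i-\lambda_i\,dt)\quad\text{has mean }0\text{ and variance }m.\tag{1}$$
In particular, $\mathbb EL_1^2<\infty$ if and only if $\mathbb EY_1^2<\infty$. The norm of $\mathbb L_1([0,T])$ is $\|\cdot\|_1$. The Kolmogorov distribution $\mathcal K$ is the law of $\sup|W^\circ|$ for a Brownian bridge $W^\circ$, and $\tilde k_{1-\alpha}$ is its $1-\alpha$ quantile, for $0<\alpha<1$. We often use that the largest of $p$ i.i.d. square-integrable variables is $o_{\mathbb P}(\sqrt p)$.

## 2 Goodness-of-fit tests: plug-in without subsampling

### 2.1 An elementary situation

Suppose that the trials are Poisson processes of rate one, and that we rescale them with a wrong constant $c$. The cumulated process is Poisson with rate $1/c$. Its points are still uniform given their number, so the test does not see the error.

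In general, each rescaled trial has a slightly wrong length. The part of these errors that amounts to a change of time unit is harmless, as in the example. What remains is centered, and symmetry between the trials makes it add up like a random walk. It is therefore the $\ell_2$ norm of the errors that should be compared with $\sqrt p$, whereas [3] uses their $\ell_1$ norm.

### 2.2 Cumulated tests on the whole sample

Let $\hat\lambda_1,\dots,\hat\lambda_p$ be nonnegative integrable random functions, which may depend on $p$ and on all the data. Put $\hat\Lambda_i(t)=\int_0^t\hat\lambda_i$ and $\hat L_i=\hat\Lambda_i(T)$. The cumulated process $\hat{\mathcal N}^{c,p}$ consists of the points
$$\hat L_1+\dots+\hat L_{i-1}+\hat\Lambda_i(t),\qquad t\in N_i,\quad i\le p,$$
counted with multiplicity. With $C(x)=\hat{\mathcal N}^{c,p}([0,x])$, the statistic of [3] is
$$Z_p(\theta)=\sqrt{C(p\theta)}\ \sup_{u\in[0,1]}\left|\frac{C(up\theta)}{C(p\theta)}-u\right|,\tag{2}$$
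set to $0$ if $C(p\theta)=0$. Theorem 1 of [3] states that $Z_p(\theta)$ tends in law to $\mathcal K$ for $0<\theta<m$, provided that
$$p^{-1/2}\sum_{i=1}^p\|\hat\lambda_i-\lambda_i\|_1\xrightarrow[p\to\infty]{\mathbb P}0.\tag{3}$$

We allow a data-driven $\theta_p>0$ and use the following assumption.

**(E)** The law of $\big(\theta_p,(N_i,\Lambda_i,\hat\Lambda_i)_{i\le p}\big)$ is invariant under permutations of the index $i$.

For a model $(\lambda_f)$, it holds when $\hat\lambda_i=(\lambda_{\hat f})_i$ and both $\hat f$ and $\theta_p$ are symmetric functions of the trials. It can always be enforced by shuffling the trials uniformly at random, once the estimates and $\theta_p$ have been computed.

**Theorem 1.** *Assume (E), $\mathbb EY_1^2<\infty$ and*
$$\frac1p\sum_{i=1}^p\left(\int_0^T\big(\hat\lambda_i(u)-\lambda_i(u)\big)du\right)^2\xrightarrow[p\to\infty]{\mathbb P}0.\tag{4}$$
*Assume that $\theta_p$ tends in probability to a constant $\theta>0$ and that $\mathbb P(p\theta_p\le\sum_i\hat L_i)\to1$. Then*
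$$Z_p(\theta_p)\xrightarrow[p\to\infty]{\mathcal L}\mathcal K.$$
*One may take $\theta_p=p^{-1}\sum_i\hat L_i$, or any constant $\theta\in(0,m)$. In the latter case, $Z_p(\theta)$ differs by $o_{\mathbb P}(1)$ from the statistic computed with the true intensities.*

Condition (3) implies (4). If the error on each trial is of order $e$, then (3) asks for $\sqrt p\,e\to0$ and (4) only for $e\to0$. So we may take $p=n$, and the first choice of $\theta_p$ keeps every spike.

**Test A**

1. Use the $n$ trials to compute nonnegative estimates $\hat\lambda_i$ that satisfy (4) with $p=n$ when the model holds.
2. Shuffle the trials, unless the estimation method is symmetric.
3. Rescale and cumulate the $n$ trials, and put $\theta_n=n^{-1}\sum_i\hat L_i$.
4. Reject the model if $Z_n(\theta_n)>\tilde k_{1-\alpha}$.

This test has asymptotic level exactly $\alpha$ when $\mathbb EY_1^2<\infty$. Consider for instance a Hawkes model with $M$ neurons and possible inhibition,
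$$\lambda(t)=\Big(\nu+\sum_{\ell=1}^M\int_0^{t-}h_\ell(t-u)dN^{(\ell)}(u)\Big)_+ .$$
Here $|\hat L_i-L_i|\le T|\hat\nu-\nu|+\sum_\ell N_i^{(\ell)}((0,T])\,\|\hat h_\ell-h_\ell\|_1$. If the counts are square integrable, any consistent $\hat\nu$ and any $\mathbb L_1$-consistent $\hat h_\ell$ can be used.

Theorem 1 follows from a criterion that needs neither (E) nor a moment. This criterion also contains Theorem 1 of [3], since (3) implies it with $\kappa_p=1$.

**Proposition 1.** *Let $\theta_p$ be as in Theorem 1. Assume that there are random $\kappa_p$, tending to $1$ in probability, such that*
$$\epsilon_p:=\max_{i\le p}\sup_{t\le T}\Big|\sum_{j<i}(\hat L_j-\kappa_pL_j)+\hat\Lambda_i(t)-\kappa_p\Lambda_i(t)\Big|=o_{\mathbb P}(\sqrt p).\tag{5}$$
*Then $Z_p(\theta_p)$ tends in law to $\mathcal K$.*

The symmetry, the exponent in (4) and the second moment are all needed in Theorem 1.

**Proposition 2.** *In (i) and (ii), the trials are Poisson processes of rate one, $T=1$ and $\theta=1/2$.*

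*(i) Let $\hat\lambda_i=1+e_p\mathbf 1_{\{i\le p/4\}}$, with $e_p\to0$ and $\sqrt p\,e_p\to\infty$. Then $Z_p(\theta)\to\infty$ in probability.*

*(ii) There are estimates satisfying (E) such that $p^{-1}\sum_i\|\hat\lambda_i-\lambda_i\|_1^r\to0$ in probability for all $0<r<2$, while $Z_p(\theta)/\sqrt2$ tends in law to $\mathcal K$.*

*(iii) For every law with $m<\infty$ and $\mathbb EY_1^2=\infty$, and every $\theta\in(0,m)$, there are positive constants $e_p\to0$ such that $\hat\lambda_i=\lambda_i+e_p$ gives $Z_p(\theta)\to\infty$ in probability.*

### 2.3 What the cumulated test detects

We now drop consistency. Define
$$S=\sum_{i=1}^pY_i,\qquad \ell_i=\frac{S\hat L_i}{\sum_j\hat L_j},\qquad \hat\sigma_p^2=\frac1S\sum_{i=1}^p(Y_i-\ell_i)^2.\tag{6}$$
Thus $\hat\sigma_p^2$ is an observable index of dispersion of the counts around their fitted values. We ask only that the window cover a positive fraction of the data: for some $\tau_0>0$,
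$$\mathbb P\Big(\tau_0\sum_i\hat L_i\le p\theta_p\le\sum_i\hat L_i\Big)\to1.\tag{7}$$

**Theorem 2.** *Assume (E), (7), $\mathbb EY_1^2<\infty$ and $\max_i\ell_i=o_{\mathbb P}(\sqrt p)$. Let $K\sim\mathcal K$ be independent of $\hat\sigma_p$. Then, for every continuous real function $\varphi$ on $[0,\infty]$,*
$$\mathbb E\varphi\big(Z_p(\theta_p)\big)-\mathbb E\varphi(\hat\sigma_pK)\to0.$$
*Moreover, $Z_p(\theta_p)$ tends in law to $\mathcal K$ if and only if $\hat\sigma_p\to1$ in probability.*

The proof uses the functional limit theorem for random permutations [12], which is also the tool behind permutation tests for a change point [13].

**Corollary 1.** *Assume (E), (7) and $\mathbb EY_1^2<\infty$. Suppose that $p^{-1}\sum_i(\hat L_i-\tilde L_i)^2\to0$ in probability, where $\tilde L_i\ge0$ is a fixed function of the $i$th trial and $0<\mathbb E\tilde L_1^2<\infty$. Then, whether or not the model is true,*
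$$\mathbb P\big(Z_p(\theta_p)>\tilde k_{1-\alpha}\big)\to\mathbb P(\sigma K>\tilde k_{1-\alpha})<1,\qquad \sigma^2=\frac1m\,\mathbb E\Big(Y_1-\frac{m\tilde L_1}{\mathbb E\tilde L_1}\Big)^2.$$

Under these conditions, neither Test A nor Test 4 of [3] is consistent against any alternative. When the same function $\hat\lambda$ is used for all trials, as in the Poisson Test 5 of [3], we have $\ell_i=S/p$. Under the assumptions of Theorem 2, $\sigma^2$ is then the Fano factor $\operatorname{Var}(Y_1)/m$, whatever the estimate.

Some loss of this kind is unavoidable for a test that sees the model only through $\hat\lambda$. Suppose that, on Poisson data of rate one, it rejects $\hat\lambda=1+e$ with probability tending to one for each fixed $e>0$. It then does so along some $e_p\to0$, and is not valid under (4) alone. Section 3 will therefore use the structure of the model.

### 2.4 The test on interspike intervals

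The conclusion of [3] asks for an analogue of their Theorem 1 for the K.S. test of exponentiality of the rescaled intervals. Here a rate is necessary, since $\hat\lambda_i=(1+e_p)\lambda_i$ multiplies every interval by $1+e_p$. We answer the question when the estimate is computed from other trials.

**Proposition 3.** *Assume (3), and that each $\hat\lambda_i$ is predictable for the history of trial $i$, enlarged by a training sample independent of the $p$ trials. Let $0<\theta<m$ and $J=\lfloor p\theta\rfloor$. Let $\hat F$ be the empirical distribution function of the first $J$ spacings of $\hat{\mathcal N}^{c,p}$, starting from $0$. Then*
$$\sqrt J\,\sup_{x\ge0}\big|\hat F(x)-(1-e^{-x})\big|\xrightarrow[p\to\infty]{\mathcal L}\mathcal K.$$

## 3 An omnibus cumulated test for linear models

### 3.1 Linear models

In this section a trial is a point of a filtered space whose predictable $\sigma$-field $\mathcal P$ is countably generated. This holds for the history of finitely many spike trains.

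Let $\mathcal H$ be a separable real Hilbert space. A *linear model* is a known family of processes $\psi(f)$, $f\in\mathcal H$, measurable for $\mathcal B(\mathcal H)\otimes\mathcal P$, such that on each trial $f\mapsto\psi(f)$ is a bounded linear map from $\mathcal H$ to $\mathbb L_1([0,T])$. We denote its random operator norm by $b$, and write $\psi_i$, $b_i$ on trial $i$. We test
$$H_0:\ \lambda=\psi(f)\ \text{ for some }f\in\mathcal H.$$

The inhomogeneous Poisson model has $\mathcal H=\mathbb L_2([0,T])$ and $b=\sqrt T$. The linear Hawkes model with time-varying spontaneous rate is
$$\psi_t(f)=\nu(t)+\sum_{\ell=1}^M\int_0^{t-}h_\ell(t-u)dN^{(\ell)}(u),\qquad f=(\nu,h_1,\dots,h_M)\in\mathbb L_2([0,T])^{M+1},\tag{8}$$
with $b^2\le T\big(1+\sum_\ell N^{(\ell)}((0,T])^2\big)$. Joint measurability holds if each element of $\mathbb L_2$ is represented by the limit of its local averages, and by $0$ where no finite limit exists.

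Model (8) combines dependence with non-stationarity, a combination left open in [3] because of identifiability. Testing it will not require $f$ to be identifiable.

### 3.2 Balancing instead of estimating

We give each instant of each trial a predictable sign. The signs are chosen so that the positive and negative instants have almost the same total compensator, whatever $f$ is. Under $H_0$, the signs of the spikes then add up like fair coin tosses.

To obtain power, we push the signs towards a *probe*, that is, a predictable process $g$ with $|g|\le1$. Fix probes $(g^{(k)})_{k\ge1}$ whose positive multiples are dense in $\mathbb L_1(\mathcal P,P\otimes dt)$ for every law $P$ of a trial. For example, enumerate the simple processes with rational values in $[-1,1]$ over a countable algebra generating $\mathcal P$.

**Test B**

1. Split the trials into the blocks $I_k=\{i:2^{-k}n<i\le2^{1-k}n\}$, $k\ge1$.
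2. In each nonempty block, number the trials $1,\dots,q$ and let $g_i$ be the probe $g^{(k)}$ evaluated on trial $i$. Start from $A_0=0\in\mathcal H$ and $Q_0=0$, and compute
$$\begin{aligned}\eta_i&=q^{-1/8}+(Q_{i-1})_+/q,& w_i&=\operatorname{sign}\big(g_i-\eta_i\psi_i(A_{i-1})\big),\\ A_i&=A_{i-1}+v_i,& Q_i&=Q_{i-1}+\langle A_{i-1},v_i\rangle.\end{aligned}\tag{9}$$
Here $\operatorname{sign}(0)=1$, and $v_i\in\mathcal H$ is defined by $\langle v_i,x\rangle=\int_0^Tw_i\,\psi_i(x)\,dt$ for all $x\in\mathcal H$.
3. Give each spike $t\in N_i$ the sign $w_i(t)$, and cumulate the $n$ trials in their order. Let $S$ be the number of spikes and $D_j$ the sum of the first $j$ signs.
4. Reject $H_0$ if $S\ge1$ and
$$Z_n^\pm:=S^{-1/2}\max_{0\le j\le S}\Big|D_j-\frac jSD_S\Big|>\tilde k_{1-\alpha}.$$

Up to its normalization, $Z_n^\pm$ is the two-sample K.S. statistic between the positions of the positive and negative spikes. In model (8), the components of $v_i$ are $w_i$ and the functions $s\mapsto\sum_{u\in N_i^{(\ell)}}w_i(u+s)$, with $w_i=0$ beyond $T$.

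The recursion is inspired by greedy vector balancing [14] and online decorrelation [15]. Weights orthogonal to the model have also been used to check Aalen's additive model [16].

### 3.3 Level and power

For a predictable process $s$, put $\operatorname{dist}_P(s)=\inf_{x\in\mathcal H}\mathbb E_P\|s-\psi(x)\|_1$.

**Theorem 3.** *(i) Under $H_0$, if $\mathbb Eb^2<\infty$, then $Z_n^\pm$ tends in law to $\mathcal K$.*

*(ii) Let the $n$ trials have law $P_n$, with intensity $\psi(f)+\delta_ns$, where $f\in\mathcal H$ and the predictable process $s$ are fixed and $0<\delta_n\le1$. Assume that $P_n$ converges in total variation, that $b^2+\|s\|_1$ is uniformly integrable under the laws $P_n$, and that $\liminf_n\operatorname{dist}_{P_n}(s)>0$. If $\sqrt n\,\delta_n\to\infty$, then $Z_n^\pm\to\infty$ in probability.*

*In particular, Test B is consistent against every fixed law $P$ with $\mathbb E_Pb^2<\infty$, $m<\infty$ and $\operatorname{dist}_P(\lambda)>0$.*

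As an example of local alternatives, take a single spike train with its own history. Let $P$ be a null law with $\psi(f)\ge c_0>0$ and $\mathbb E_P(b^2e^{aY_1})<\infty$ for some $a>0$. Let $0\le s\le1$, $\operatorname{dist}_P(s)>0$ and $\delta_n\to0$. The likelihood formula for point processes [11] gives
$$e^{-\delta_nT}\le dP_n/dP\le(1+\delta_n/c_0)^{Y_1},$$
from which the three assumptions of (ii) follow for large $n$. The Kullback–Leibler divergence between the two $n$-samples is at most $n\delta_n^2T/c_0$. So no test has asymptotic power above its level when $\sqrt n\,\delta_n\to0$, and the order $n^{-1/2}$ is optimal.

## 4 Conclusion

For i.i.d. trials with square-integrable counts, treated symmetrically, the cumulated K.S. test is valid on the whole sample with any mean-square consistent estimate. Under the conditions of Theorem 2 it behaves as a test of dispersion, so an acceptance is weak evidence for a model. For linear models, Test B gives an omnibus alternative that requires no estimation.

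The results are asymptotic, and the level statements are pointwise in the null law. We report no numerical study. In finite samples the power of Test B depends on the order of the probes. Finally, Hawkes models in which the positive part is active are covered by Theorems 1 and 2 but not by Theorem 3.

## 5 Additional Files

### 5.1 Additional file 1 — Plug-in and exchangeability

#### 5.1.1 Proof of Proposition 1

Apply the time-rescaling theorem to the concatenated trials, as in the proof of Lemma 2 of [3]. On an enlarged space, it gives a Poisson process $\Pi$ of rate one on $\mathbb R_+$ whose points in $[0,\sum_iL_i]$ are the $\sum_{j<i}L_j+\Lambda_i(t)$, $t\in N_i$. Write $\Pi(x)=\Pi([0,x])$.

Each of these points $z$ corresponds to a point of $\hat{\mathcal N}^{c,p}$ at distance at most $\epsilon_p$ from $\kappa_pz$. Also $\sum_i\hat L_i\le\kappa_p\sum_iL_i+\epsilon_p$. Hence, when $\kappa_p>0$ and $0\le x\le\sum_i\hat L_i$,
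$$\Pi\big((x-\epsilon_p)_+/\kappa_p\big)\le C(x)\le\Pi\big((x+\epsilon_p)/\kappa_p\big).$$

The process $W_p(u)=p^{-1/2}(\Pi(pu)-pu)$ converges to a Brownian motion, so it is asymptotically equicontinuous on compact sets. Therefore, uniformly in $u\in[0,1]$,
$$C(up\theta_p)=up\theta_p/\kappa_p+\sqrt p\,W_p(u\theta)+o_{\mathbb P}(\sqrt p).$$
The first term is linear in $u$ and cancels in $C(up\theta_p)-uC(p\theta_p)$. Since $C(p\theta_p)/p\to\theta$ in probability,
$$Z_p(\theta_p)=\theta^{-1/2}\sup_{u\in[0,1]}|W_p(u\theta)-uW_p(\theta)|+o_{\mathbb P}(1),\tag{10}$$
which tends in law to $\mathcal K$. $\square$

#### 5.1.2 Proof of Theorem 1

We use a standard inequality, based on the martingale of [17].

**Lemma 1.** *Let $e_1,\dots,e_p$ be reals with sum zero, $\pi$ a uniform permutation and $U_k=\sum_{i\le k}e_{\pi(i)}$. Then $\mathbb E\max_kU_k^2\le16\sum_ie_i^2$.*

*Proof.* We may assume $p\ge2$. The sequence $U_k/(p-k)$, $k<p$, is a martingale. For $h=\lfloor p/2\rfloor$, Doob's inequality gives
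$$\mathbb E\max_{k\le h}U_k^2\le\frac{4p^2}{(p-h)^2}\,\mathbb EU_h^2\le16\,\frac{h(p-h)}{p(p-1)}\sum_ie_i^2\le8\sum_ie_i^2.$$
Reversing the order gives the same bound for $k\ge p-h$. $\square$

Take $\kappa_p=\sum_i\hat L_i/\sum_iL_i$, whose denominator is positive with probability tending to one. By (4), the Cauchy–Schwarz inequality and the law of large numbers, $p^{-1}\sum_i\hat L_i\to m$ and $\kappa_p\to1$ in probability. This also shows that the two stated choices of $\theta_p$ are admissible.

The variables $e_i=\hat L_i-\kappa_pL_i$ have sum zero, and
$$\sum_ie_i^2\le2\sum_i(\hat L_i-L_i)^2+2(\kappa_p-1)^2\sum_iL_i^2=o_{\mathbb P}(p).$$
By (E), their joint law is unchanged by an independent uniform permutation. Lemma 1, applied conditionally on the data, gives for every $\delta>0$
$$\mathbb P\Big(\max_k\Big|\sum_{i\le k}e_i\Big|>\delta\sqrt p\Big)\le\mathbb E\min\Big(1,\frac{16\sum_ie_i^2}{\delta^2p}\Big)\to0.$$

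Inside a trial, $|\hat\Lambda_i(t)-\kappa_p\Lambda_i(t)|\le\hat L_i+\kappa_pL_i$. This is $o_{\mathbb P}(\sqrt p)$ uniformly in $i$, because both $\max_iL_i$ and $\max_i|\hat L_i-L_i|$ are. So (5) holds and Proposition 1 applies. For a constant $\theta<m$, (10) also holds for the true intensities, with the same $W_p$. This proves the last assertion. $\square$

#### 5.1.3 Proof of Theorem 2 and Corollary 1

We use Theorem 24.1 of the first edition of [12]. In the notation of Lemma 1, it states that if $\sum_ie_i=0$, $\sum_ie_i^2=1$ and $\max_i|e_i|\to0$, then $(U_{\lfloor pu\rfloor})_{u\in[0,1]}$ converges in law to $W^\circ$.

By (E), we may cumulate the trials in the order of an independent uniform permutation $\pi$, and condition on the data. Put $\tau_p=p\theta_p/\sum_i\hat L_i$ and $\Delta=\max_i\max(Y_i,\ell_i)$. Every subsequence has a further subsequence along which, almost surely,
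$$S/p\to m,\qquad\Delta=o(\sqrt p),\qquad\tau_p\in[\tau_0,1]\ \text{eventually}.$$
By bounded convergence, it suffices to prove the first assertion for deterministic data with these properties. By compactness, we may also assume that $\tau_p\to\tau\in[\tau_0,1]$ and $\hat\sigma_p\to\sigma\in[0,\infty]$. We must then show that $Z_p(\theta_p)$ tends in law to $\sigma K$ on $[0,\infty]$.

The statistic is invariant under a change of time unit. So we may suppose that trial $i$ has length $\ell_i$ and that the window is $[0,\tau_pS]$. For $x\in[0,S]$, let
$$x_k=\sum_{i\le k}\ell_{\pi(i)},\qquad U_k=\sum_{i\le k}(Y_{\pi(i)}-\ell_{\pi(i)}),\qquad k(x)=\max\{k\le p:x_k\le x\}.$$
The count $C(x)$ includes all spikes of the first $k(x)$ trials, and none from beyond the next trial. Thus
$$0\le x-x_{k(x)}\le\Delta,\qquad|C(x)-x-U_{k(x)}|\le\Delta.$$

Both $\sum_i(\ell_i-S/p)^2$ and $\sum_i(Y_i-\ell_i)^2$ are at most $2\Delta S=o(p^2)$. Lemma 1 therefore shows that, in probability, $k(uS)/p\to u$ uniformly in $u\in[0,1]$ and $C(\tau_pS)/S\to\tau$. Consequently
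$$Z_p(\theta_p)=\frac{1+o_{\mathbb P}(1)}{\sqrt{\tau S}}\sup_{u\in[0,1]}\big|U_{k(u\tau_pS)}-uU_{k(\tau_pS)}\big|+o_{\mathbb P}(1).$$

If $\sigma=0$, this tends to zero by Lemma 1. If $\sigma\in(0,\infty]$, the quoted theorem applies to $e_i=(Y_i-\ell_i)/(\hat\sigma_p\sqrt S)$. Then $Z_p(\theta_p)/\hat\sigma_p$ tends in law to
$$\tau^{-1/2}\sup_{u\in[0,1]}|W^\circ(u\tau)-uW^\circ(\tau)|.$$
Writing $W^\circ(u)=W(u)-uW(1)$ for a Brownian motion $W$ and using scaling, we see that this variable has law $\mathcal K$. The first assertion follows, and with it the sufficiency of $\hat\sigma_p\to1$.

Conversely, assume that $Z_p(\theta_p)$ tends in law to $\mathcal K$. Let $\sigma$ be a subsequential limit in law of $\hat\sigma_p$ on $[0,\infty]$, independent of $K$. Then $\sigma K\sim\mathcal K$, so $0<\sigma<\infty$ almost surely. The characteristic function of $\log K$ does not vanish near zero, so that of $\log\sigma$ equals one near zero. Hence $\sigma=1$ almost surely.

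Under the assumptions of Corollary 1, $S/\sum_i\hat L_i\to m/\mathbb E\tilde L_1$ in probability and $\max_i\hat L_i=o_{\mathbb P}(\sqrt p)$. So Theorem 2 applies. The triangle inequality in $\ell_2$ and the law of large numbers give $\hat\sigma_p\to\sigma$ in probability. Finally, $\mathcal K$ is continuous and gives positive mass to every interval $(0,x)$. $\square$

#### 5.1.4 Proof of Proposition 2

(i) Let $q=\lfloor p/4\rfloor$ and $x=(1+e_p)q$. For large $p$, we have $C(x)=\Pi(q)$ and $C(p/2)=\Pi(p/2-e_pq)$. Therefore
$$C(x)-\frac{2x}pC(p/2)=-\Big(\frac18+o(1)\Big)pe_p+O_{\mathbb P}(\sqrt p),$$
and $Z_p(1/2)\to\infty$ in probability.

(ii) Take $\hat\lambda_i=1+p^{1/4}B_i$, where the $B_i$ are independent Bernoulli variables with parameter $p^{-1/2}$, independent of the data. Since $p^{-1/2}\sum_iB_i\to1$ in probability, the mean $r$th power of the errors is $O_{\mathbb P}(p^{(r-2)/4})$. Moreover,
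$$\frac1p\sum_i(Y_i-\hat L_i)^2=\frac1p\sum_i(Y_i-1)^2-\frac2{p^{3/4}}\sum_i(Y_i-1)B_i+\frac1{\sqrt p}\sum_iB_i\xrightarrow{\mathbb P}2.$$
As $S/\sum_i\hat L_i\to1$ in probability and $\sum_i\hat L_i^2=O_{\mathbb P}(p)$, we get $\hat\sigma_p^2\to2$ in probability and $\max_i\ell_i=O_{\mathbb P}(p^{1/4})$. Theorem 2 concludes.

(iii) By a diagonal argument, it suffices to prove divergence for $\hat\lambda_i=\lambda_i+e$ with $e>0$ fixed. The law of large numbers gives
$$c_p:=C(p\theta)/(p\theta)\xrightarrow{\mathbb P}m/(m+eT)<1.$$
Choose $\delta>0$ with $2\delta(m+eT)<\theta$. Put $q=\lfloor\delta p\rfloor$ and $G_k=\sum_{i\le k}(Y_i-c_p\hat L_i)$. With probability tending to one, the first $2q$ trials lie in the window, so that $|G_q|$ and $|G_{2q}|$ are at most $\sqrt{C(p\theta)}\,Z_p(\theta)$. By (1),
$$2G_q-G_{2q}=(1-c_p)\sum_{i\le q}\zeta_i+O_{\mathbb P}(\sqrt p),\qquad\zeta_i=L_i-L_{q+i}.$$

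The $\zeta_i$ are i.i.d., symmetric and of infinite variance. Fix a large $a$, and condition on all the $|\zeta_i|$ and on the signs of the $\zeta_i$ with $|\zeta_i|>a$. The Berry–Esseen inequality for the remaining signs gives, for all $x>0$,
$$\limsup_p\mathbb P\Big(\Big|\sum_{i\le q}\zeta_i\Big|\le x\sqrt q\Big)\le\frac{2x}{\big(2\pi\,\mathbb E\zeta_1^2\mathbf 1_{\{|\zeta_1|\le a\}}\big)^{1/2}}.$$
Letting $a\to\infty$ shows that $|2G_q-G_{2q}|/\sqrt p\to\infty$ in probability. $\square$

#### 5.1.5 Proof of Proposition 3

Let $N^c$, $\lambda^c$ and $\hat\lambda^c$ be the concatenations on $(0,pT]$. Let $a(t)$ and $\hat a(t)$ be the integrals of $\lambda^c$ and $\hat\lambda^c$ up to $t$, starting from the last spike strictly before $t$, or from $0$ if there is none. These processes are predictable. At a spike, they equal the true and the estimated spacing.

For $x>0$, let $R(x)$ count the spikes $t$ at which exactly one of $a(t)\le x$ and $\hat a(t)\le x$ holds. On an interspike interval $I$, this event forces $|a(t)-x|\le\int_I|\hat\lambda^c-\lambda^c|$, and $da=\lambda^cdt$ there. So the compensator $\tilde R(x)$ of $R(x)$ is at most $2\Delta$, where $\Delta=\sum_i\|\hat\lambda_i-\lambda_i\|_1$.

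The exponential supermartingale gives $\mathbb E\exp\big(R(x)-(e-1)\tilde R(x)\big)\le1$. Hence, for $\delta>0$,
$$\mathbb P\big(R(x)\ge5\delta\sqrt p,\ \Delta\le\delta\sqrt p\big)\le e^{-\delta\sqrt p}.$$
Let $x_k$ be the quantile of order $k/p$ of the exponential law, for $0<k<p$. A union bound and (3) give $\max_kR(x_k)=o_{\mathbb P}(\sqrt p)$.

Let $F_J$ be the empirical distribution function of the first $J$ spacings of $\Pi$, which are i.i.d. exponential. With probability tending to one there are at least $J$ spikes, and then $|\hat F(x_k)-F_J(x_k)|\le R(x_k)/J$ for all $k$. By Donsker's theorem, the largest mass that $F_J$ gives to one of the $p$ cells cut out by the $x_k$ is $o_{\mathbb P}(p^{-1/2})$. Monotonicity yields $\sqrt J\sup|\hat F-F_J|\to0$ in probability, and Kolmogorov's theorem concludes. $\square$

### 5.2 Additional file 2 — Proof of Theorem 3

We write $\mathbb E_{i-1}$ for the expectation given the trials preceding trial $i$. Given these trials, $w_i$ is a predictable process of an independent trial. The first three subsections deal with one block, of size $q$ and with probe $g$.

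#### 5.2.1 Pathwise bounds

Put $V=\sum_{i\le q}b_i^2$, $\gamma=2Tq^{1/8}$ and
$$d_i=\langle A_{i-1},v_i\rangle,\qquad a_i=\|\psi_i(A_{i-1})\|_1,\qquad r_i=\|g_i-\eta_i\psi_i(A_{i-1})\|_1.$$
By the definition of $w_i$,
$$\int_0^Tw_ig_i\,dt=r_i+\eta_id_i.\tag{11}$$
The left side is at most $T$, and $r_i\ge\max(0,\eta_ia_i-T)$. Hence
$$d_i\le T/\eta_i,\qquad d_i\le\gamma-a_i.\tag{12}$$

If $Q_{i-1}\ge q$, then $\eta_i\ge1$ and $Q_i\le Q_{i-1}+T$. Otherwise $Q_i\le q+Tq^{1/8}$. By induction,
$$Q_i\le q+Tq^{1/8}+Ti\le(1+2T)q.$$
Next, $\|A_i\|^2=2Q_i+\sum_{j\le i}\|v_j\|^2$ and $\|v_j\|\le b_j$. Together with (12), this gives
$$Q_i\ge-\frac V2,\qquad\eta_i\le2+2T,\qquad\max_{i\le q}\|A_i\|^2\le(2+4T)q+V,\qquad\sum_{i\le q}a_i\le\gamma q+\frac V2.\tag{13}$$

#### 5.2.2 The imbalance is negligible in each direction

**Lemma 2.** *Fix the law of a trial, with $\beta^2:=\mathbb Eb^2<\infty$, and fix $f\in\mathcal H$. Then $q^{-1/2}\,\mathbb E\max_{i\le q}|\langle A_i,f\rangle|$ is at most $\|f\|(2+4T+\beta^2)^{1/2}$, and it tends to zero as $q\to\infty$.*

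*Proof.* The bound follows from (13). Put $X_i=A_i/\sqrt q$, and consider the seminorm $\rho(x)=\mathbb E\|\psi(x)\|_1\le\beta\|x\|$. We first show that
$$\max_{i\le q}\rho(X_i)\xrightarrow{\mathbb P}0.\tag{14}$$

As in [18], we use a Moreau envelope as a Lyapunov function:
$$\Phi(x)=\min_{y\in\mathcal H}\big\{\rho(y)+\|x-y\|^2\big\}\le\rho(x).$$
Since $\rho$ is convex and continuous, the minimizer $y=y(x)$ is unique and continuous in $x$. From $\|x-y\|^2\le\rho(x)-\rho(y)\le\beta\|x-y\|$, we obtain
$$\rho(y)\le\rho(x),\qquad\|x-y\|\le\beta,\qquad\rho(x)\le\Phi(x)+\beta\sqrt{\Phi(x)}.\tag{15}$$

Using $y(X_{i-1})$ as a candidate in $\Phi(X_i)$ gives
$$\Phi(X_i)\le\Phi(X_{i-1})+\zeta_i+b_i^2/q,\qquad\zeta_i=2q^{-1/2}\langle X_{i-1}-y(X_{i-1}),v_i\rangle.$$
We have $|\zeta_i|\le2\beta b_i/\sqrt q$. By (12), the bound $|\langle y,v_i\rangle|\le\|\psi_i(y)\|_1$ and (15),
$$\mathbb E_{i-1}\zeta_i\le\frac2{\sqrt q}\Big(\frac\gamma{\sqrt q}-\rho(X_{i-1})+\rho\big(y(X_{i-1})\big)\Big)\le\frac{2\gamma}q.$$

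Fix $\epsilon>0$ and let $J_i=\mathbf 1_{\{\Phi(X_{i-1})>\epsilon\}}$. Since $\Phi\le\rho$, (13) gives
$$\mathbb E\sum_iJ_i\le\epsilon^{-1}q^{-1/2}\,\mathbb E\sum_ia_i=O(q^{5/8}).$$
For each $i$, sum the increments from the last index $j\le i$ with $\Phi(X_j)\le\epsilon$. Such an index exists because $X_0=0$, and all these increments except the first have $J_l=1$. Therefore
$$\max_i\Phi(X_i)\le\epsilon+\max_l\Big(|\zeta_l|+\frac{b_l^2}q\Big)+\sum_lJ_l\frac{2\gamma+b_l^2}q+2\max_i\Big|\sum_{l\le i}J_l(\zeta_l-\mathbb E_{l-1}\zeta_l)\Big|.$$
The second term is $o_{\mathbb P}(1)$. The third has mean $O(q^{-1/4})$, since $b_l$ is independent of $J_l$. The last has second moment $O(q^{-3/8})$, by Doob's inequality. As $\epsilon$ is arbitrary, (15) yields (14).

Let $\mathcal H_0$ be the closed subspace where $\rho$ vanishes. By separability, $\psi_i$ vanishes on $\mathcal H_0$ almost surely, so $X_i\in\mathcal H_0^\perp$. We claim that for each $\epsilon>0$ there is a constant $c_\epsilon$ such that
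$$|\langle x,f\rangle|\le\epsilon\|x\|+c_\epsilon\rho(x)\qquad\text{for all }x\in\mathcal H_0^\perp.\tag{16}$$
Otherwise there are unit vectors $x_k\in\mathcal H_0^\perp$ with $|\langle x_k,f\rangle|>\epsilon+k\rho(x_k)$, and so $\rho(x_k)\to0$. A subsequence converges weakly to some $x\in\mathcal H_0^\perp$ with $|\langle x,f\rangle|\ge\epsilon$. But $\rho$ is weakly lower semicontinuous, so $x\in\mathcal H_0$ and $x=0$, a contradiction.

By (13), $\max_i\|X_i\|$ is bounded in $\mathbb L_2$. Hence (14) and (16) show that $\max_i|\langle X_i,f\rangle|$ tends to zero in probability, and then in mean. $\square$

#### 5.2.3 The signs follow a probe that is outside the model

**Lemma 3.** *Let the trials have law $P_n$, and let $q=q(n)\to\infty$. Assume that $b^2$ is uniformly integrable under the laws $P_n$, and that $\operatorname{dist}_{P_n}(g)\ge c>0$ for large $n$. Then, with probability tending to one,*
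$$\sum_{i\le q}\int_0^Tw_ig_i\,dt\ge cq/10.$$

*Proof.* We bound the two terms of (11) separately. Summing the inequalities $(Q_i)_+^2\le(Q_{i-1})_+^2+2(Q_{i-1})_+d_i+d_i^2$ and using (13), we get
$$\sum_i\eta_id_i\ge-\frac{V}{2q^{1/8}}-\frac1{2q}\sum_id_i^2.$$
Here $V=O_{\mathbb P}(q)$ and $A^*:=\max_i\|A_i\|=O_{\mathbb P}(\sqrt q)$. Since $|d_i|\le a_i\le A^*b_i$, (13) and uniform integrability give
$$\sum_id_i^2\le A^*q^{1/8}\sum_ia_i+(A^*)^2\sum_ib_i^2\mathbf 1_{\{b_i>q^{1/8}\}}=O_{\mathbb P}(q^{7/4})+o_{\mathbb P}(q^2).$$
So the negative part of $\sum_i\eta_id_i$ is $o_{\mathbb P}(q)$.

By the definition of the distance, $\mathbb E_{i-1}r_i\ge c$. Fix $R,\epsilon>0$, and set
$$G_i=\{\eta_i\|A_{i-1}\|\le R\sqrt q\},\qquad r_i'=\min(r_i,\epsilon q).$$
The event $G_i$ is determined by the preceding trials. On it, $r_i\le\bar r_i:=T+R\sqrt q\,b_i$, so uniform integrability gives
$$\mathbb E_{i-1}(r_i-r_i')\le\frac1{\epsilon q}\,\mathbb E\big(\bar r_1^{\,2}\,\mathbf 1_{\{\bar r_1>\epsilon q\}}\big)\to0.$$
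For large $n$, therefore, $\mathbb E_{i-1}r_i'\ge c/2$ on $G_i$, for all $i$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the sequence
$$\exp\Big(\frac1{\epsilon q}\sum_{l\le i}\mathbf 1_{G_l}\big(c/4-r_l'\big)\Big)$$
is a supermartingale. It follows that
$$\mathbb P\Big(\sum_ir_i\le cq/8\Big)\le e^{-c/(8\epsilon)}+\mathbb P\Big(\bigcup_iG_i^c\Big).$$
By (13), the last probability is $O(R^{-2})$ uniformly in $n$. Let $n\to\infty$, then $\epsilon\to0$ and $R\to\infty$. $\square$

#### 5.2.4 Proof of (i)

Return to the numbering $1,\dots,n$, and let $q_k=|I_k|$. Then $q_k\le2^{1-k}n$, and $q_k\sim2^{-k}n$ for each fixed $k$. Write $A^{(k)}$ for the sequence (9) in block $k$. Under $H_0$,
$$\mathbb E\max_{j\le n}\Big|\sum_{i\le j}\int_0^Tw_i\lambda_i\,dt\Big|\le\sum_k\mathbb E\max_{i\le q_k}|\langle A_i^{(k)},f\rangle|=o(\sqrt n),$$
by Lemma 2 and dominated convergence in $k$.

By (1), the variables $\xi_i=\int w_i(dN_i-\lambda_idt)$ are martingale differences with conditional variance exactly $m$. They satisfy the Lindeberg condition, because $|\xi_i|\le Y_i+L_i$ and $L_i\le b_i\|f\|$ is square integrable. These two properties imply that $(nm)^{-1/2}\sum_{i\le nu}\xi_i$ converges to a standard Brownian motion $W$ (Theorem 18.2 of the second edition of [12]).

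Finally, $\max_iY_i=o_{\mathbb P}(\sqrt n)$, and $n^{-1}\sum_{i\le nu}Y_i\to mu$ uniformly in $u\in[0,1]$. If the $j$th spike belongs to trial $i$, we thus have, uniformly in $j$,
$$D_j=\sum_{l\le i}\xi_l+o_{\mathbb P}(\sqrt n),\qquad j/S=i/n+o_{\mathbb P}(1).$$
Hence $Z_n^\pm$ tends in law to $\sup_u|W(u)-uW(1)|$, which has law $\mathcal K$. $\square$

#### 5.2.5 Proof of (ii)

Let $P$ be the limit of $P_n$, and choose $c_1>0$ with $\operatorname{dist}_{P_n}(s)\ge c_1$ for large $n$. Uniform integrability gives $\mathbb E_P\|s\|_1<\infty$. Choose $\mu>0$ and $g=g^{(k)}$ such that $\mathbb E_P\|s-\mu g\|_1<c_1/100$. By convergence in total variation and uniform integrability, the same bound holds under $P_n$ for large $n$. In particular, $\operatorname{dist}_{P_n}(g)\ge c_1/(2\mu)$.

Apply Lemma 3 and the weak law of large numbers for uniformly integrable arrays. With probability tending to one,
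$$\sum_{i\in I_k}\int_0^Tw_is_i\,dt\ge\mu\sum_{i\in I_k}\int_0^Tw_ig_i\,dt-\sum_{i\in I_k}\|s_i-\mu g_i\|_1\ge\frac{c_1q_k}{20}-\frac{c_1q_k}{50}.$$

The sum of the signs of the spikes in this block equals
$$\langle A^{(k)}_{q_k},f\rangle+\sum_{i\in I_k}\xi_i+\delta_n\sum_{i\in I_k}\int_0^Tw_is_i\,dt.$$
The mean count is at most $\mathbb E_{P_n}(b\|f\|+\|s\|_1)$, which is bounded. So the first two terms are $O_{\mathbb P}(\sqrt n)$, by (13) and (1). Since $\sqrt n\,\delta_n\to\infty$, the sum of the signs exceeds $c_2n\delta_n$ with probability tending to one, for some $c_2>0$. Approximating $-s$ instead of $s$, and decreasing $c_2$ if necessary, gives another block where this sum is below $-c_2n\delta_n$.

If $D_S\le0$, the sequence $D_j-jD_S/S$ increases by at least $c_2n\delta_n$ across the first block. If $D_S>0$, it decreases by at least as much across the second. So $Z_n^\pm\ge c_2n\delta_n/(2\sqrt S)$ with probability tending to one. As $S=O_{\mathbb P}(n)$, the statistic tends to infinity in probability.

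A fixed alternative is the case $P_n=P$, $f=0$, $\delta_n=1$ and $s=\lambda$. $\square$
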